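\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{The Bit Complexity of Quantized Feature Maps for Radial Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
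We determine how many bits per data point a quantized feature map needs in order to approximate a radial kernel $\kappa(\|x-x'\|)$ in high dimension. Suppose that the Gram matrix of the features of $N$ points must match the kernel matrix to within $\eps$ off the diagonal and $\tau\ge\eps$ on it. For large $N$, the optimal number of bits is of order
\[
\frac{\log N}{\eps^2}\int_0^1\frac{r\,dr}{\tau+1-\kappa(r)}.
\]
The lower bound holds for every kernel that is positive definite in all dimensions, even with nonlinear decoders and with encoders that see the whole dataset. The upper bound holds under a regularity condition on the spectrum. In particular, one-bit distributed noise-shaping of random Fourier features is order-optimal among all feature maps for the Gaussian kernel. For Mat\'ern kernels of smoothness $\nu\le1$ it is not. We construct Cantor-type features that use $O(\log\log(1/\eps))$ bits each when $\nu=1$ and $O(1)$ bits each when $\nu<1$, and these orders are optimal.
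\end{abstract}
\maketitle

\section{Introduction}
A kernel machine trained on $x_1,\ldots,x_N$ sees the data only through the matrix $K_{ij}=k(x_i,x_j)$. When $N$ is large, one replaces $K$ by the Gram matrix of explicit feature vectors and trains a linear model on those vectors. We consider data in the unit ball $\mathbb{B}^d\subset\R^d$, and continuous, nonconstant kernels $k(x,x')=\kappa(\|x-x'\|)$ with $\kappa(0)=1$ that are positive definite in every dimension. We call these \emph{radial kernels}. By Schoenberg's theorem \cite{Sch}, they are the mixtures
\begin{equation}\label{mixture}
\kappa(r)=\int_{[0,\infty)}e^{-s^2r^2/2}\,\mu(ds),
\end{equation}
where $\mu\ne\delta_0$ is a probability measure. The random Fourier feature (RFF) of Rahimi and Recht \cite{RR} is
\begin{equation}\label{rff}
z(x)=\cos(s\langle g,x\rangle+\xi),\qquad s\sim\mu,\quad g\sim N(0,I_d),\quad \xi\sim U[0,2\pi).
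\end{equation}
It satisfies $2\E z(x)z(x')=k(x,x')$, so $O(\eps^{-2}\log N)$ independent RFFs approximate every entry of $K$ to within $\eps$.

Storing the features is a principal cost of this approach, and several quantizers have been designed to reduce it. Zhang, Kannan, Cloninger and Saab \cite{ZKCS} proposed noise-shaping quantizers with the aim of improving the trade-off between bits and accuracy. Here we identify the best trade-off that any quantized feature map can achieve.

\subsection{Related Work}
Deterministic rounding of \eqref{rff} creates harmonics, which distort the kernel \cite{BRM,LL}. The distortion disappears if one of the two arguments is left unquantized \cite{SJ}. Stochastic quantization (StocQ) with $b$ bits \cite{ZMDR} is unbiased off the diagonal, but it inflates the diagonal by $O(4^{-b})$. This inflation acts as an unwanted ridge penalty, and it limits the spectral guarantees in \cite{ZMDR,ZKCS}. The distributed noise-shaping method of \cite{ZKCS}, which builds on \cite{CG}, condenses blocks of $\lambda$ one-bit samples, and its quantization error is exponentially small in $\lambda$. To reach error $\eps$ in every entry, the bounds for StocQ and for distributed noise-shaping both call for
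\begin{equation}\label{known}
O\bigl(\eps^{-2}\log N\,\log(1/\eps)\bigr)\quad\text{bits per point.}
\end{equation}
For Laplace-type kernels, random partitions \cite{RR} give discrete features with no bias.

The closest lower bounds concern sketches, from which inner products may be estimated by an arbitrary rule. In high dimension, the optimal size of a sketch is $\Theta(\eps^{-2}\log N)$ bits per point \cite{KOR,LN,AK}; see \cite{DS} for oblivious binary embeddings. A related bound on the dimension of Gaussian feature maps appears in \cite{MSW}. Optimal sketches need not produce a positive semidefinite matrix. For example, \cite{AK} stores norms separately, and \cite{DS} estimates inner products with an indefinite bilinear form. These results therefore do not decide whether feature vectors need the last factor in \eqref{known}.

\subsection{Methods and Contributions}
The answer is governed by the integral
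\begin{equation}\label{R}
R_\kappa(\tau):=\int_0^1\frac{r\,dr}{\tau+1-\kappa(r)},
\end{equation}
which plays the role of the optimal number of bits per feature. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{lower} shows that every quantized feature map needs $\Omega(\min\{d,\eps^{-2}\log N\}R_\kappa(\tau))$ bits per point. Thus, for smooth kernels, requiring a Gram matrix costs a factor $\log(1/\eps)$ over sketching. The same holds for the linear kernel, so rounding a Johnson--Lindenstrauss embedding to an $\eps$-net is bit-optimal among embeddings into Hilbert space.
\item Theorem~\ref{upper} matches this bound in high dimension. For smooth kernels the methods of \cite{ZKCS,ZMDR} already do so. For rough kernels we introduce Algorithm~\ref{alg}. Its features are constant on the gaps of a random Cantor set, which makes them cheap to encode. Their quantization noise is shaped to fit under the high-frequency tail of $\mu$, and that part of the tail is removed from the sampling distribution. The noise then supplies exactly the missing part of the kernel.
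\item Together, the theorems locate a phase transition at Mat\'ern smoothness $\nu=1$; see Table~\ref{table}.
\end{itemize}

\begin{algorithm}[ht]
\caption{One quantized Cantor feature (notation of Section~\ref{sec:prelim}, parameters from Appendix~\ref{app:upper})}\label{alg}
\DontPrintSemicolon
\KwIn{$x\in\mathbb{B}^d$; shared randomness $s\sim\tilde\mu/m_0$ and $M,\eta,g,\vartheta,\xi$; depth $J$; step $\Delta$}
$y\leftarrow\eta\langle g,x\rangle/(2\pi)+\vartheta$\;
$j\leftarrow$ the first level at which $y\bmod1\notin S_j$, or $J$ if there is none\;
Store $y_0=2^{-j}\lfloor2^jy\rfloor$\;
Store a random sign $\sigma$ with mean $(F(y)-F(y_0))/\Delta$\;
Decode as $\tilde f(x)=\sqrt{m_0}\,(F(y_0)+\Delta\sigma)$\;
\end{algorithm}

\section{Quantized Feature Map Preliminaries}\label{sec:prelim}
Logarithms and entropies are natural unless a base is shown. The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the kernel and may change from line to line.

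\begin{definition}[Feature scheme]\label{scheme}
A \emph{$B$-bit scheme} for $N$ points consists of an encoder and a decoder that share a random seed, independent of the data. The encoder sees $x_1,\ldots,x_N\in\mathbb{B}^d$ and may use private coins. It outputs codes $q_1,\ldots,q_N\in\{0,1\}^B$ and a header of $\lfloor N^{0.9}\rfloor$ bits. The decoder is an arbitrary map $\Phi:\{0,1\}^B\to\ell_2$ determined by the seed and the header. Put $\widehat K_{ij}=\langle\Phi(q_i),\Phi(q_j)\rangle$. The scheme is \emph{$(\eps,\tau)$-accurate} if for every dataset, with probability at least $1/2$,
\begin{equation}\label{accurate}
|\widehat K_{ij}-K_{ij}|\le\eps\quad\text{for all }i\ne j,\qquad|\widehat K_{ii}-K_{ii}|\le\tau\quad\text{for all }i.
\end{equation}
It is \emph{oblivious} if it has no header and each $q_i$ is computed by the same rule from $x_i$, the seed and fresh private coins. We write $B^*$ for the least $B$ for which an $(\eps,\tau)$-accurate scheme exists.
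\end{definition}

The schemes of \cite{ZKCS} are oblivious, with $\Phi$ a linear condensation operator. Definition~\ref{scheme} also allows vector quantization, entropy coding, error feedback across data points, and any learned codebook that fits in the header.

\begin{definition}[Regular kernel]
A radial kernel is \emph{regular} if its measure $\mu$ satisfies one of the following, for some $s_0\ge1$.
\begin{itemize}
\item[(R1)] $\int s^2\mu(ds)<\infty$.
\item[(R2)] $\mu(ds)\ge cs^{-1-\alpha}ds$ on $[s_0,\infty)$ for some $\alpha<2$, and $\mu$ has a finite moment of some positive order.
\item[(R3)] $\mu(ds)\asymp s^{-3}\ell(s)\,ds$ on $[s_0,\infty)$, where $\ell:(0,\infty)\to(0,\infty)$ satisfies
\begin{equation}\label{potter}
\ell(s)/\ell(s')\le C\max\{s/s',s'/s\}^{1/4}\quad\text{for all }s,s'>0.
\end{equation}
\end{itemize}
\end{definition}

By Potter's bounds \cite[Theorem 1.5.6]{BGT}, this covers every $\mu$ whose density is regularly varying at infinity with index less than $-1$. The Gaussian and rational quadratic kernels satisfy (R1). The Mat\'ern kernel has $\mu(ds)\propto s^{-1-2\nu}e^{-1/(2s^2)}ds$, up to scaling. It satisfies (R1) for $\nu>1$, (R3) for $\nu=1$, and (R2) for $\nu<1$. The kernel $e^{-r^\alpha}$ with $0<\alpha<2$ satisfies (R2), because $s^2$ is then positive $\alpha/2$-stable.

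The following is a conditioned form of Mandelbrot's multiplicative cascade \cite{KP}.

\begin{definition}[Random Cantor density]\label{cantor}
Let $t_1,\ldots,t_J\ge0$ satisfy $\sum_jt_j2^{-j}\le1/8$, and put $T_j=1+t_1+\cdots+t_j$, with $T_0=1$. For $1\le j\le J$, keep each half-open dyadic subinterval of $[0,1)$ of length $2^{-j}$ with probability $T_{j-1}/T_j$, all independently. Let $S_j$ be the set of points whose intervals at levels $1,\ldots,j$ are all kept, with $S_0=[0,1)$. Condition on the event $T_J|S_J|\ge1/2$, and let $M$ be the $1$-periodic extension of $\mathbf 1_{S_J}/|S_J|$.
\end{definition}

\begin{definition}[Cantor feature]\label{feature}
Let $s\ge0$ and $h\ge\max\{1,2s\}$. Independently draw $M$, $\eta\sim U[h,2h]$, $g\sim N(0,I_d)$, $\vartheta\sim U[0,1)$ and $\xi\sim U[0,2\pi)$. With $a=s/\eta\in[0,1/2]$ and $\sinc a=\sin(\pi a)/(\pi a)$, put
\[
F(y)=\frac{\sqrt2}{\sinc a}\int_y^{y+1}\cos(2\pi av+\xi)\,M(v)\,dv,\qquad y(x)=\frac{\eta\langle g,x\rangle}{2\pi}+\vartheta.
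\]
The Cantor feature with scale $s$ is $F(y(x))$.
\end{definition}
If $M\equiv1$, this is $\sqrt2$ times an RFF. In general $F$ is constant on each interval where $M$ vanishes, because both ends of the averaging window then lie in gaps.

\section{Main Results and Space Complexity}
\subsection{Bounds on the number of bits}
\subsubsection{A lower bound for all feature schemes}
Our first theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{lower}
For every radial kernel there are $c,C,\eps_0>0$ with the following property. Let $d\ge1$, $0<\eps\le\eps_0$, $\eps\le\tau\le1$, and
\begin{equation}\label{largeN}
\log N\ge C\bigl(\log(1/\eps)+\log^3(2/\tau)\bigr).
\end{equation}
Then every $(\eps,\tau)$-accurate $B$-bit scheme satisfies
\[
B\ge c\,\min\Bigl\{d,\frac{\log N}{\eps^2}\Bigr\}\,R_\kappa(\tau).
\]
For oblivious schemes, the term $\log^3(2/\tau)$ can be omitted from \eqref{largeN}. Both statements also hold for the linear kernel $\langle x,x'\rangle$, with $\log(2/\tau)$ in place of $R_\kappa(\tau)$.
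\end{theorem}

The integral arises as follows. When $d\le c\eps^{-2}\log N$, off-diagonal accuracy forces the feature vector to contain a linear image of the input. Accuracy also forces inputs at distance $r$ to have features at squared distance $O(\tau+1-\kappa(r))$. These two facts are compatible only if the code carries about $dr^2/(\tau+1-\kappa(r))$ new bits at each dyadic scale $r$.

\subsubsection{A matching upper bound}
Our second theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{upper}
Let $k$ be regular, and let $d\ge1$, $N\ge2$ and $0<\eps\le\tau\le1$. There is an oblivious scheme with
\[
B\le C\,\frac{\log N}{\eps^2}\,R_\kappa(\tau)
\]
that satisfies \eqref{accurate} with probability at least $1-1/N$. Its feature vectors have $O(\eps^{-2}\log N)$ coordinates. Under {\rm(R1)} one can use StocQ or, if $\tau=\eps$, one-bit distributed noise-shaping. Under {\rm(R2)} or {\rm(R3)} one can use independent copies of Algorithm~\ref{alg}.
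\end{theorem}

\subsection{Space complexity}
The two theorems determine the memory per sample up to a constant factor.

\begin{corollary}\label{cor}
Let $k$ be regular, and let $\eps,\tau,N$ be as in Theorem~\ref{lower}. If $d\ge\eps^{-2}\log N$, then
\[
B^*\asymp\frac{\log N}{\eps^2}\int_0^1\frac{r\,dr}{\tau+1-\kappa(r)}.
\]
If $k$ satisfies {\rm(R1)} or is the linear kernel, and $\tau=\eps$, then $B^*\asymp\min\{d,\eps^{-2}\log N\}\log(1/\eps)$ for every $d$.
\end{corollary}
\begin{proof}
Only the last statement needs comment. Under (R1) we have $1-\kappa(r)\asymp r^2$ on $[0,1]$, so $R_\kappa(\tau)\asymp\log(2/\tau)$. These kernels are Lipschitz. Rounding $x$ to a $c\eps$-net of $\mathbb{B}^d$ and decoding with the exact feature map therefore uses $O(d\log(1/\eps))$ bits. For the linear kernel in higher dimension, first apply a Johnson--Lindenstrauss map.
\end{proof}

Table~\ref{table} evaluates the formula. It uses $1-\kappa(r)\asymp r^2\log(2/r)$ for the Mat\'ern kernel with $\nu=1$, and $1-\kappa(r)\asymp r^{2\nu}$ for $\nu<1$.

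\begin{table}[ht]
\caption{Optimal memory per sample in high dimension, in units of $\eps^{-2}\log N$ bits.}\label{table}
\centering
\begin{tabular}{lll}
\toprule
Kernel & Memory & Attained by\\
\midrule
Gaussian, rational quadratic, Mat\'ern $\nu>1$ & $\log(2/\tau)$ & \cite{ZMDR}; also \cite{ZKCS} if $\tau=\eps$\\
Mat\'ern $\nu=1$ & $\log\log(4/\tau)$ & Algorithm~\ref{alg}\\
Mat\'ern $\nu<1$, and $e^{-r^\alpha}$ with $\alpha<2$ & $1$ & Algorithm~\ref{alg}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
One might expect the transition at the Laplace kernel, $\nu=1/2$. If a feature $f$ takes values in a fixed finite set, then $\E(f(x)-f(x'))^2$ is comparable to $\prob(f(x)\ne f(x'))$, which obeys the triangle inequality. So $f$ cannot have covariance $k$ when $1-\kappa(r)=o(r)$. This obstruction is classical; see \cite{EL} and the references there. Variable-length codes overcome it up to $\nu=1$.
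\end{remark}

\begin{remark}
By the Chung--Fuchs criterion \cite{CF}, $R_\kappa(0)<\infty$ exactly when the planar random walk whose steps have characteristic function $\kappa(\|\cdot\|)$ is transient. For a regular kernel, a bounded number of bits per feature therefore suffices as $\tau\to0$ if and only if the two-dimensional RFF frequencies generate a transient walk.
\end{remark}

\section{Conclusion}
In high dimension, the memory needed for entrywise kernel approximation is the product of the usual feature count $\eps^{-2}\log N$ and the bit depth $R_\kappa(\tau)$. Existing quantizers are order-optimal for smooth kernels, while rough kernels allow the quantization noise to be absorbed into their own spectrum. We have not determined $B^*$ for irregular kernels, such as lacunary mixtures, or for rough kernels when $d<\eps^{-2}\log N$. We also do not know whether the cubic term in \eqref{largeN} can be removed for data-dependent encoders.

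\appendix
\section{Proof of Theorem~\ref{lower}}\label{app:lower}
For a radial kernel, put $\gamma(r)=1-\kappa(r)$ and $w=\frac14\int s^2e^{-s^2}\mu(ds)$. For the linear kernel, put $\gamma(r)=r^2/2$ and $w=1/4$. In both cases $0<w\le1/4$, and on $\mathbb{B}^d$ we have
\[
k(x,x')=\langle\phi(x),\phi(x')\rangle,\qquad\|\phi(x)\|\le1,\qquad\|\phi(x)-\phi(x')\|^2=2\gamma(\|x-x'\|)
\]
for a Hilbert-valued map $\phi$. The function $\gamma(\sqrt{\cdot})$ is increasing and concave and vanishes at $0$, so $\gamma(4r)\le16\gamma(r)$. Write $R=\int_0^1r\,dr/(\tau+\gamma(r))$. For the linear kernel, $R\asymp\log(2/\tau)$.

Fix an accurate $B$-bit scheme and put $\delta=N^{-0.04}$. We take $\eps_0$ small and $C$ in \eqref{largeN} large, so that $N$ exceeds any required constant and any required power of $1/\eps$. We may then assume that
\begin{equation}\label{wlog}
3N^{-0.01}\le\eps,\qquad d\le\frac{w^2\log N}{6400\,\eps^2},\qquad B\le N^{0.01},\qquad\|\Phi(q)\|^2\le2\ \text{ for all }q.
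\end{equation}
For the second condition, restrict the scheme to a subspace. If the third fails, there is nothing to prove, since $R\le1/\eps$. For the fourth, replace longer vectors by $0$; they are never used when \eqref{accurate} holds. It suffices to show that $B\ge cdR$.

\subsection{Useful Lemmata}
The first lemma is standard; compare \cite{RZ} for part (i).

\begin{lemma}\label{info}
{\rm(i)} If $Z\sim N(0,I_d)$ and $\Delta\in\R^d$ is a bounded function of a random variable $V$, then
\[
(\E\langle\Delta,Z\rangle)^2\le2\,\E\|\Delta\|^2\;I(Z;V).
\]
{\rm(ii)} If $Z_1,\ldots,Z_n$ are independent given $U$, and $V\in\{0,1\}^b$, then $\sum_iI(Z_i;V\mid U)\le b\log2$.
\end{lemma}
\begin{proof}
(i) A law with mean $m$ has relative entropy at least $\|m\|^2/2$ with respect to $N(0,I_d)$. This is the Donsker--Varadhan inequality for the function $\langle m,\cdot\rangle$. Hence $\E\|\E[Z\mid V]\|^2\le2I(Z;V)$, and Cauchy--Schwarz gives the claim.

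(ii) By independence and the chain rule, the sum is at most $I(Z_1,\ldots,Z_n;V\mid U)\le H(V)$.
\end{proof}

Let $\Pi(X)=X/\max\{\sqrt d,\|X\|\}$. This is the projection of $X/\sqrt d$ onto $\mathbb{B}^d$, so it is $d^{-1/2}$-Lipschitz.

\begin{lemma}\label{weight}
If $X,X'\sim N(0,I_d)$ are independent, then $\E[k(\Pi(X),\Pi(X'))XX'^\top]=\frac{w_d}dI_d$ with $w_d\ge w$.
\end{lemma}
\begin{proof}
By orthogonal invariance, the matrix is a multiple of $I_d$. Its trace is $w_d=\E[k(x,x')\langle X,X'\rangle]$, where $x=\Pi(X)$ and $x'=\Pi(X')$.

Put $r=\|X\|/\sqrt d$. Then $\E r\ge\E\|X\|_1/d=\sqrt{2/\pi}$ and $\min\{r,r^2\}\ge r-1/4$. Since $\E[xX^\top]$ is also a multiple of $I_d$,
\[
\E[\langle x,x'\rangle\langle X,X'\rangle]=\|\E[xX^\top]\|_F^2=(\E\min\{r,r^2\})^2\ge1/4.
\]
This settles the linear case. In the radial case, use \eqref{mixture} and average over $X'\mapsto-X'$. The inner products $\langle x,x'\rangle$ and $\langle X,X'\rangle$ have the same sign, so
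\[
w_d=\int\E\bigl[e^{-s^2(\|x\|^2+\|x'\|^2)/2}\sinh(s^2\langle x,x'\rangle)\langle X,X'\rangle\bigr]\mu(ds)\ge\frac14\int s^2e^{-s^2}\mu(ds).\qedhere
\]
\end{proof}

\subsection{Reduction to two clusters}
Put $L=\lceil\log_4(2/\tau)\rceil\ge1$ and $D=L^2+L$. Let $\cN$ be an $\eta$-net of the unit sphere of $\R^D$, with $\eta=2^{-L}\sqrt w/6$ and $|\cN|\le(3/\eta)^D$. Then $\log|\cN|\le C\log^3(2/\tau)$. Write $[u]$ for a nearest net point to a unit vector $u$, with a fixed rule for ties.

A matrix $A\in\R^{d\times D}$ defines the \emph{cluster} of points $\Pi(Av)$, $v\in\cN$. A \emph{coded cluster} is a pair $(A,Q)$, where $Q=(Q_v)_{v\in\cN}$ is a list of $B$-bit codes. We abbreviate
\[
x(u)=\Pi(A[u]),\qquad Q(u)=Q_{[u]}.
\]
Let $e=(e_0,\ldots,e_{D-1})$ be a Haar-distributed orthonormal basis of $\R^D$. Put $a_j=2^{-j}$ for $1\le j\le L$, and choose $a_0>0$ so that $\sum_{j=0}^La_j^2=1$. Define the unit vectors
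\[
u=\sum_{i=0}^La_ie_i,\qquad u_j=\frac{\sum_{i<j}a_ie_i}{\|\sum_{i<j}a_ie_i\|}\quad(1\le j\le L).
\]
Then $\|u-u_j\|^2\le2\sum_{i\ge j}a_i^2\le\frac83\,4^{-j}$, and hence
\begin{equation}\label{close}
\|[u]-[u_j]\|\le4\cdot2^{-j}.
\end{equation}

The next lemma removes the encoder's knowledge of the rest of the dataset. Its proof uses the conditioning argument known as correlation rounding \cite{RT}.

\begin{lemma}\label{local}
There are a fixed decoder $\Phi$ with $\|\Phi\|^2\le2$, and a random coded cluster $(A,Q)$ with $A$ standard Gaussian, such that the following holds. Let $e$ be independent of $(A,Q)$, and let primes denote an independent copy of $(A,Q,e)$. Then
\begin{align}
\prob\bigl(|\langle\Phi(Q(u)),\Phi(Q'(u'))\rangle-k(x(u),x'(u'))|>\eps\bigr)&\le\delta,\label{far}\\
\prob\bigl(\|\Phi(Q(u))-\Phi(Q(u_j))\|^2>2\gamma(\|x(u)-x(u_j)\|)+4\tau\bigr)&\le\delta\qquad(1\le j\le L).\label{near}
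\end{align}
\end{lemma}
\begin{proof}
The event in \eqref{near} cannot occur if $[u]=[u_j]$, nor if the two points involved satisfy \eqref{accurate}. In both cases below, we pad the dataset with zeros to size $N$.

\emph{Oblivious schemes.} Take $n=\lfloor N/(2L+2)\rfloor$ independent copies of each of the $L+1$ pairs of points in \eqref{far} and \eqref{near}. Fix a seed for which \eqref{accurate} holds on this random dataset with probability at least $1/2$. Given the seed, the pairs are encoded independently. So the probability $\delta'$ that a pair of a given type violates \eqref{accurate} satisfies $(1-\delta')^n\ge1/2$, whence $\delta'\le1/n\le\delta$. Now let $Q_v$ be the code of $\Pi(Av)$, computed with fresh coins for each $v$.

\emph{General schemes.} By \eqref{largeN}, $|\cN|\le N^{0.01}$. Take the clusters of $n=\lfloor N/|\cN|\rfloor$ independent standard Gaussian matrices. Fix a seed for which \eqref{accurate} holds with probability at least $1/2$. Run the encoder, and then relabel the clusters by an independent uniform permutation. Call the resulting coded clusters $C_i=(A_i,Q^i)$. Let $W$ consist of the header and the indicator of \eqref{accurate}. The $A_i$ are independent standard Gaussians, and the $C_i$ are exchangeable given $W$.

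Put $\cG_m=(W,C_1,\ldots,C_m)$ and $n_0=\lceil\sqrt N\rceil$. For $m\le n_0$, apply Lemma~\ref{info}(ii) to $A_{m+1},\ldots,A_n$, with $U=(A_1,\ldots,A_m)$ and $V=(W,Q^1,\ldots,Q^m)$. By exchangeability,
\[
I(A_n;\cG_m)\le\frac{N^{0.9}+1+n_0|\cN|B}{n-n_0}\le CN^{-0.09}.
\]
The chain rule gives
\[
\sum_{m=0}^{n_0-1}I(C_n;C_{m+1}\mid\cG_m)\le I(C_n;\cG_{n_0})\le I(A_n;\cG_{n_0})+|\cN|B\le CN^{0.02}.
\]
Hence some $m<n_0$ satisfies
\[
I(A_n;\cG_m)+I(C_n;C_{m+1}\mid\cG_m)\le CN^{-0.09}.
\]
The left side is the average, over $\cG_m$, of a sum of two relative entropies. The event \eqref{accurate} is determined by $\cG_m$ and has probability at least $1/2$. We can therefore fix a value of $\cG_m$ given which \eqref{accurate} holds almost surely and both relative entropies are at most $CN^{-0.09}$. This fixes the header, and hence $\Phi$.

Given this value, $C_n$ and $C_{m+1}$ have a common law $P$. By Pinsker's inequality, their joint law is within $CN^{-0.045}$ of $P\otimes P$ in total variation. Likewise, the $A$-marginal of $P$ is within $CN^{-0.045}$ of the Gaussian law. Let $\widetilde P$ be the law obtained by drawing a standard Gaussian $A$ and then drawing $Q$ from $P(\cdot\mid A)$. Then $\widetilde P\otimes\widetilde P$ is within $3CN^{-0.045}\le\delta$ of a law under which both clusters together satisfy \eqref{accurate} almost surely. So $(A,Q)\sim\widetilde P$ satisfies \eqref{far} and \eqref{near}.
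\end{proof}

\subsection{The features contain a linear image of the input}
From now on, $\Phi$ and $(A,Q)$ are those of Lemma~\ref{local}.

\begin{lemma}\label{linear}
There is a linear contraction $P:\ell_2\to\R^d$ such that $\psi=P\circ\Phi$ satisfies
\[
\Theta:=\E\langle\psi(Q(u)),Au\rangle\ge\tfrac14\sqrt{wd}.
\]
\end{lemma}
\begin{proof}
Put $X=A[u]\sim N(0,I_d)$ and $V=\Phi(Q(u))$, and let $(X',V')$ be an independent copy. Define $\Gamma:\R^d\to\ell_2$ by $\Gamma z=\E[V\langle X,z\rangle]$. The error
\[
\mathrm{err}=\langle V,V'\rangle-k(\Pi(X),\Pi(X'))
\]
satisfies $|\mathrm{err}|\le3$, and $\prob(|\mathrm{err}|>\eps)\le\delta$ by \eqref{far}.

Let $O$ be an orthogonal matrix, and let $|\rho|=8\eps/w\le1/2$. Put $X_\rho=\rho X+\sqrt{1-\rho^2}X'$. Let $p_\rho$ be the density of the law of $(X,OX_\rho)$ with respect to the law of $(X,X')$. A Gaussian integral and \eqref{wlog} give
\[
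\E p_\rho(X,X')^2=(1-\rho^2)^{-d}\le e^{2\rho^2d}\le N^{0.02}.
\]
By Cauchy--Schwarz and \eqref{wlog},
\begin{equation}\label{tilt}
|\E[p_\rho(X,X')\,\mathrm{err}]|\le\eps+3\sqrt\delta\,N^{0.01}\le2\eps.
\end{equation}

For a square-integrable Hilbert-valued function $f$, the Hermite expansion gives
\[
\E\langle f(X),f(OX_\rho)\rangle=\sum_{i\ge0}c_i\rho^i,\qquad\sum_i|c_i|\le\E\|f(X)\|^2,\qquad c_1=\tr(\Gamma_f^*\Gamma_fO),
\]
where $\Gamma_fz=\E[f(X)\langle X,z\rangle]$. Apply this to $f(X)=\E[V\mid X]$, for which $\Gamma_f=\Gamma$. Apply it also to $f=\phi\circ\Pi$, for which $\Gamma_f^*\Gamma_f=\frac{w_d}dI_d$ by Lemma~\ref{weight}. The difference of the two series is the expectation in \eqref{tilt}. Taking its odd part in $\rho$ yields
\[
\bigl|\tr\bigl((\Gamma^*\Gamma-\tfrac{w_d}dI_d)O\bigr)\bigr|\le\frac{2\eps}{|\rho|}+3\rho^2\le\frac w2,
\]
provided $\eps_0$ is small.

Let $\sigma_1,\ldots,\sigma_d$ be the singular values of $\Gamma$. Maximizing over $O$ gives $\sum_i|\sigma_i^2-w_d/d|\le w_d/2$. Therefore
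\[
\frac{w_d}2\le\sum_i\min\Bigl\{\sigma_i^2,\frac{w_d}d\Bigr\}\le\sqrt{\frac{w_d}d}\sum_i\sigma_i,
\]
and $\sum_i\sigma_i\ge\frac12\sqrt{wd}$. Let $P$ be the adjoint of the partial isometry in the polar decomposition of $\Gamma$. Then $\E\langle PV,X\rangle=\tr(P\Gamma)=\sum_i\sigma_i$. Replacing $X=A[u]$ by $Au$ changes this expectation by at most $\sqrt2\,\eta\sqrt d\le\frac14\sqrt{wd}$.
\end{proof}

\subsection{Information at each scale}
Put $\Delta_j=\psi(Q(u))-\psi(Q(u_j))$ for $1\le j\le L$.

\begin{lemma}\label{scales}
If $\E\|\Delta_j\|^2\le b_j$ with $b_j>0$ for all $j$, then $\displaystyle2B\log2\ge\frac{\Theta^2}2\sum_{j=1}^L\frac{4^{-j}}{b_j}$.
\end{lemma}
\begin{proof}
Put $Z_i=Ae_i$. The vectors $Z_0,\ldots,Z_{D-1}$ are independent standard Gaussians, and they are jointly independent of $e$.

We first compute $\E\langle\Delta_j,Z_j\rangle$. The law of $e_j$ given $u$ is invariant under the orthogonal maps that fix $u$, and $\langle e_j,u\rangle=2^{-j}$. Hence $\E[e_j\mid u]=2^{-j}u$. Since $e$ is independent of $(A,Q)$, we get $\E\langle\psi(Q(u)),Z_j\rangle=2^{-j}\Theta$. On the other hand, replacing $e_j$ by $-e_j$ preserves the law of $(A,Q,e)$ and leaves $u_j$ unchanged. So $\E\langle\psi(Q(u_j)),Z_j\rangle=0$, and
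\[
\E\langle\Delta_j,Z_j\rangle=2^{-j}\Theta.
\]
Let $U_j=(e,Z_0,\ldots,Z_{j-1})$, $V_j=(Q(u_1),\ldots,Q(u_j))$ and $\cF_j=(U_j,V_j)$. The vector $\Delta_j$ is a function of $(\cF_j,Q(u))$, and $Z_j$ is independent of $U_j$. By Lemma~\ref{info}(i) and the chain rule,
\begin{equation}\label{split}
\frac{4^{-j}\Theta^2}{2b_j}\le I(Z_j;\cF_j,Q(u))=\underbrace{I(Z_j;V_j\mid U_j)}_{(\mathrm I)_j}+\underbrace{I(Z_j;Q(u)\mid\cF_j)}_{(\mathrm{II})_j}.
\end{equation}

To bound $(\mathrm I)_j$, exchange $e_j$ with $e_i$ for some $i>j$. This preserves the law of $(A,Q,e)$, leaves $V_j$ unchanged, transforms $U_j$ bijectively, and exchanges $Z_j$ with $Z_i$. So $I(Z_i;V_j\mid U_j)$ is the same for all $j\le i\le D-1$. Since $V_j$ consists of $jB$ bits, Lemma~\ref{info}(ii) gives
\[
\sum_{j=1}^L(\mathrm I)_j\le\sum_{j=1}^L\frac{jB\log2}{D-j}\le\frac{L(L+1)}{2L^2}B\log2\le B\log2.
\]
Next, $(\mathrm{II})_j=H(Q(u)\mid\cF_j)-H(Q(u)\mid\cF_j,Z_j)$, and $\cF_{j+1}$ determines $(\cF_j,Z_j)$ for $j<L$. Telescoping gives $\sum_j(\mathrm{II})_j\le H(Q(u))\le B\log2$. Summing \eqref{split} over $j$ completes the proof.
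\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
By \eqref{close} and the Lipschitz property of $\Pi$, we have $\E\|x(u)-x(u_j)\|^2\le(4\cdot2^{-j})^2$. Also $\|\Delta_j\|^2\le8$ and $\delta\le\tau$. So \eqref{near} and Jensen's inequality give
\[
\E\|\Delta_j\|^2\le2\gamma(4\cdot2^{-j})+4\tau+8\delta\le32\bigl(\tau+\gamma(2^{-j})\bigr).
\]
Lemmas~\ref{linear} and~\ref{scales} now yield
\[
2B\log2\ge\frac{wd}{1024}\,\Sigma,\qquad\Sigma:=\sum_{j=1}^L\frac{4^{-j}}{\tau+\gamma(2^{-j})}.
\]
The term $j=1$ shows that $\Sigma\ge1/8$. Splitting $[2^{-L},1]$ into dyadic intervals and using $4^{-L}\le\tau/2$, we get
\[
R\le\frac32\Sigma+\frac{4^{-L}}{2\tau}\le\frac32\Sigma+\frac14\le4\Sigma.
\]
Hence $B\ge cdR$. \qed

\section{Proof of Theorem~\ref{upper}}\label{app:upper}
We construct a quantized scalar feature $\tilde f$ with $|\tilde f|\le C$ such that
\begin{equation}\label{scalar}
|\E\tilde f(x_i)\tilde f(x_j)-K_{ij}|\le\eps/2\quad(i\ne j),\qquad|\E\tilde f(x_i)^2-1|\le\tau/2.
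\end{equation}
The feature vector consists of $p=\lceil C_1\eps^{-2}\log N\rceil$ independent copies of $\tilde f$, divided by $\sqrt p$. For large $C_1$, Hoeffding's inequality and a union bound give \eqref{accurate} with probability at least $1-1/(2N)$. It then remains to encode these $p$ values with $CpR_\kappa(\tau)$ bits. Note that $R_\kappa(\tau)\ge1/4$.

\subsection{Smooth kernels}
Under (R1), $R_\kappa(\tau)\asymp\log(2/\tau)$. Unbiased stochastic rounding of $\sqrt2z(x)$ to $2^b$ equally spaced levels has conditional variance at most $2/(2^b-1)^2$. This gives \eqref{scalar} with $b=O(\log(2/\tau))$, as in \cite{ZMDR}.

For the method of \cite{ZKCS}, take $\beta=3/2$ and independent RFFs $z_1,\ldots,z_\lambda$, halved for stability. Starting from $u_0=0$, set
\[
q_j=\sign(z_j/2+\beta u_{j-1})\in\{\pm1\},\qquad u_j=z_j/2+\beta u_{j-1}-q_j.
\]
By induction $|u_j|\le1$. With $v_\beta=(\beta^{-1},\ldots,\beta^{-\lambda})$, telescoping gives $\langle v_\beta,z/2-q\rangle=\beta^{-\lambda}u_\lambda$. Hence $\tilde f=2\sqrt2\langle v_\beta,q\rangle/\|v_\beta\|$ is within $C\beta^{-\lambda}$ of $f=\sqrt2\langle v_\beta,z\rangle/\|v_\beta\|$. We have $|f|\le3\sqrt2$ and $\E f(x)f(x')=k(x,x')$. So $\lambda=O(\log(2/\eps))$ bits suffice.

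The rest of this appendix treats (R2) and (R3).

\subsection{Useful Lemmata}
Let $\ell$ satisfy \eqref{potter}. In Definition~\ref{cantor} we take
\[
t_j=\theta\,\ell(2^j),\qquad0<\theta\le\theta_0,
\]
where $\theta_0\le1$ is small enough that $\theta_0\sum_{j\ge1}\ell(2^j)2^{-j}\le1/8$. By \eqref{potter}, $T_J\le C2^{J/4}$. No constant below depends on $J$, $\theta$, $s$ or $h$.

\begin{lemma}\label{cascade}
The density $M$ satisfies $\widehat M(0)=1$, $0\le M\le2T_J$, and
\[
\E|S_j|\le2/T_j\quad(0\le j\le J),\qquad\E|\widehat M(n)|^2\le C\theta\,\ell(|n|)/|n|\quad(n\ne0).
\]
\end{lemma}
\begin{proof}
Let $\E_0$ denote expectation before conditioning, and put $M_0=T_J\mathbf1_{S_J}$. Then $\E_0|S_j|=1/T_j$. If $i\le J$ is the last level at which $v$ and $v'$ share an interval, then both lie in $S_J$ with probability $T_i/T_J^2$. Thus
\[
\E_0M_0(v)M_0(v')=T_i=1+\sum_{j=1}^Jt_j\mathbf1\{v,v'\text{ share an interval of level }j\}.
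\]
It follows that $\int_0^1M_0$ has mean $1$ and variance $\sum_jt_j2^{-j}\le1/8$. By Chebyshev's inequality, the conditioning event has probability at least $1/2$. This gives the bound on $\E|S_j|$. On that event $M=M_0/\int_0^1M_0\le2T_J$.

For $n\ne0$, the same covariance formula gives
\begin{align*}
\E|\widehat M(n)|^2\le8\,\E_0|\widehat M_0(n)|^2&=8\sum_jt_j2^j\Bigl|\int_0^{2^{-j}}e^{-2\pi inv}dv\Bigr|^2\\
&\le\frac{8\theta}{|n|}\sum_j\ell(2^j)\min\Bigl\{\frac{|n|}{2^j},\frac{2^j}{|n|}\Bigr\}.
\end{align*}
By \eqref{potter}, the last sum is at most $C\ell(|n|)$.
\end{proof}

As for periodic features \cite{BRM,SJ}, the kernel of a Cantor feature is a sum over harmonics. The random period spreads these harmonics into a density.

\begin{lemma}\label{spectrum}
Fix $s$, $h$ and $\theta$. There is a measure $\cE_s\ge0$ such that, with $r=\|x-x'\|$,
\[
\E F(y(x))F(y(x'))=e^{-s^2r^2/2}+\int e^{-\zeta^2r^2/2}\,\cE_s(d\zeta)
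\]
and
\begin{equation}\label{leak}
\cE_s(d\zeta)\le C\theta s^2\,\zeta^{-3}\,\ell(\zeta/h)\,\mathbf1\{\zeta\ge h/2\}\,d\zeta.
\end{equation}
\end{lemma}
\begin{proof}
Integrating the Fourier series of $M$ term by term gives
\[
F(y)=\sqrt2\operatorname{Re}\Bigl[e^{i(\xi+\pi a)}\Bigl(e^{2\pi iay}+\sum_{n\ne0}\widehat M(n)\frac a{a+n}e^{2\pi i(a+n)y}\Bigr)\Bigr].
\]
The series converges absolutely because $M\in L^2$. Averaging over $\xi$ and $\vartheta$ removes all cross terms:
\[
\E_{\xi,\vartheta}F(y(x))F(y(x'))=\cos(s\langle g,x-x'\rangle)+\sum_{n\ne0}\frac{s^2|\widehat M(n)|^2}{(s+n\eta)^2}\cos\bigl((s+n\eta)\langle g,x-x'\rangle\bigr).
\]
Averaging over $g$, $M$ and $\eta$ gives the stated identity, with
\[
\cE_s(d\zeta)=\frac{s^2}{\zeta^2}\sum_{n\ne0}\E|\widehat M(n)|^2\;\prob(|s+n\eta|\in d\zeta).
\]
Since $s\le h/2$, the variable $|s+n\eta|$ is uniform on an interval of length $|n|h$ contained in $[|n|h/2,3|n|h]$. So only indices with $\zeta/(3h)\le|n|\le2\zeta/h$ contribute at $\zeta$. There are none if $\zeta<h/2$, and at most $4\zeta/h$ otherwise. By Lemma~\ref{cascade} and \eqref{potter}, each contributes a density of at most $C\theta\,\ell(\zeta/h)\,h/\zeta^2$ to the sum. This proves \eqref{leak}.
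\end{proof}

\subsection{Absorbing the noise into the kernel}
We now let $h$ and $\theta$ depend on $s$. For a measure $\sigma\ge0$, write $\cE\sigma=\int\cE_s\,\sigma(ds)$.

Under (R2), put $b=\min\{1/4,2-\alpha\}$ and choose
\[
\ell(\zeta)=\max\{1,\zeta\}^b,\qquad\theta=\theta_0,\qquad h=h_0(1+s)^{2/b},
\]
with $h_0\ge2s_0$. By \eqref{leak}, $\cE_s$ is supported on $[s_0,\infty)$ and has density at most $Ch_0^{-b}\zeta^{-3+b}$ there. Since $-3+b\le-1-\alpha$, a large $h_0$ gives $\cE_s\le\mu/2$ for every $s$.

Under (R3), use the given $\ell$ and choose
\[
\theta=\theta_0(1+s)^{-3/2},\qquad h=2s_0(1+s).
\]
By \eqref{potter}, $\ell(\zeta/h)\le Ch^{1/4}\ell(\zeta)$, so \eqref{leak} gives $\cE_s\le C\theta_0(1+s)\mu$. The density of $\mu$ is $O(s^{-11/4})$ at infinity, and hence
\begin{equation}\label{moment}
\int(1+s)^{3/2}\mu(ds)<\infty.
\end{equation}
After decreasing $\theta_0$, we therefore have in both cases
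\begin{equation}\label{half}
\cE\mu\le\mu/2.
\end{equation}

\begin{lemma}\label{absorb}
There is a measure $\tilde\mu$ with $\mu/2\le\tilde\mu\le\mu$ and $\tilde\mu+\cE\tilde\mu=\mu$. Let $m_0$ be its mass. If $s\sim\tilde\mu/m_0$, then $f(x)=\sqrt{m_0}\,F(y(x))$ satisfies $\E f(x)f(x')=k(x,x')$ for all $x,x'$, including $x=x'$.
\end{lemma}
\begin{proof}
The map $\cE$ is monotone, so \eqref{half} gives $\cE^i\mu\le2^{-i}\mu$. Thus
\[
\tilde\mu:=\sum_{i\ge0}\cE^{2i}(\mu-\cE\mu)
\]
is a convergent sum of nonnegative measures, and $\tilde\mu+\cE\tilde\mu=\sum_{i\ge0}\cE^i(\mu-\cE\mu)=\mu$. Hence $\tilde\mu\le\mu$, and $\tilde\mu\ge\mu-\cE\mu\ge\mu/2$. The covariance identity follows from Lemma~\ref{spectrum} and \eqref{mixture}.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
It remains to analyze Algorithm~\ref{alg} with these parameters.

\emph{Accuracy.} Since $a\le1/2$, we have $\sinc a\ge2/\pi$ and $|F|\le\pi/\sqrt2$. The function $F$ is Lipschitz, and by periodicity of $M$,
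\[
F'(y)=\frac{\sqrt2}{\sinc a}M(y)\bigl[\cos(2\pi a(y+1)+\xi)-\cos(2\pi ay+\xi)\bigr]
\]
almost everywhere. So $|F'|\le9T_J$, and $F'=0$ outside $S_J+\mathbb Z$. Put $\Delta=9T_J2^{-J}\le C2^{-3J/4}$. Choose $J=O(\log(2/\tau))$, independent of $s$, so that $\Delta^2\le\tau/2$.

If $y\bmod1\notin S_J$, then $y$ and $y_0$ lie in the same removed interval, and $F(y)=F(y_0)$. Otherwise $|y-y_0|\le2^{-J}$, and $|F(y)-F(y_0)|\le\Delta$. The sign $\sigma$ is therefore well defined. Given the seed, $\tilde f(x)$ has mean $f(x)$ and variance at most $\Delta^2$. The signs of different data points are independent. Lemma~\ref{absorb} now gives \eqref{scalar}.

\emph{Expected length.} The decoder knows the sets $S_j$. It can read binary digits of $y\bmod1$ until it reaches a removed interval or level $J$. So the fractional part of $y_0$ costs $j$ bits, where $j$ is the level in line 2 of Algorithm~\ref{alg}. The variable $y\bmod1$ is uniform and independent of $s$ and of the sets $S_i$. Lemma~\ref{cascade} gives
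\[
\E[j\mid s]=\sum_{i=0}^{J-1}\E\bigl[|S_i|\bigm|s\bigr]\le\sum_{i=0}^{J-1}\frac2{T_i}.
\]
Under (R2), $T_i\ge\theta_02^{bi}$, so $\E j\le C\le CR_\kappa(\tau)$.

Under (R3), put $U_i=1+\ell(2)+\cdots+\ell(2^i)$, so that $T_i\ge\theta U_i$. The law of $s$ is at most $2\mu$, so \eqref{moment} gives $\E j\le C\sum_{i<J}1/U_i$. On the other hand, (R3) and \eqref{potter} imply that, for $r\le2^{-i}$,
\[
1-\kappa(r)\le4^{-i}\int_{[0,2^i]}s^2\mu(ds)+\mu\bigl((2^i,\infty)\bigr)\le C4^{-i}U_i.
\]
For $0\le i\le i_0:=\lfloor\log_4(1/\tau)\rfloor$ we also have $\tau\le4^{-i}U_i$. For these $i$, the interval $[2^{-i-1},2^{-i}]$ contributes at least $c/U_i$ to \eqref{R}. Since $1/U_i$ is decreasing and $J\le C(i_0+1)$, we obtain $\E j\le CR_\kappa(\tau)$ in this case too.

\emph{Fixed length.} Fix a data point. Its $p$ levels are independent and lie in $[0,J]$. By Hoeffding's inequality, their sum exceeds $p(\E j+1)$ with probability at most $e^{-2p/J^2}$.

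We store each integer part $\lfloor y\rfloor$ with a prefix code of length at most $C\log(2+|y|)$. Now $|y|\le1+h|\langle g,x\rangle|$ with $\|x\|\le1$, the parameter $h$ grows polynomially in $s$, and $\mu$ has a finite moment of positive order. So $\E(2+|y|)^c\le C$ for some $c>0$. By Chernoff's bound, the $p$ integer parts take at most $Cp$ bits, except with probability $e^{-p}$. The signs take $p$ further bits.

Since $J\le C/\eps$, a large $C_1$ gives $N(e^{-2p/J^2}+e^{-p})\le1/(2N)$. With probability at least $1-1/(2N)$, all $N$ codes thus have length at most $B=\lceil CpR_\kappa(\tau)\rceil$. Pad shorter codes to this length, and replace longer ones by an arbitrary string. The resulting scheme satisfies \eqref{accurate} with probability at least $1-1/N$. \qed

\end{document}
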